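# A Short Proof of the Half-Hyperbolic Tangent-Activated Complex-Valued Neural Network Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the trigonometric approximation theorem of Anastassiou and Karateke for complex-valued $C^2$ functions on a compact interval. Its four inequalities are obtained with the same or smaller right-hand sides. The proof uses the convexity of the reciprocal of the density, one geometric series and one integration. The hyperbolic and hybrid theorems follow in the same way. So do the two-parameter theorems, after two corrections that we show to be necessary.

**Keywords:** half-hyperbolic tangent function; complex-valued neural network operators; modulus of continuity; trigonometric and hyperbolic Taylor formulae

**MSC:** 41A17; 41A25; 41A30; 41A36

## 1. Motivation

Neural network (NN) operators approximate a function by averaging its samples with weights built from an activation function. Their quantitative study through the modulus of continuity goes back to Anastassiou [1]. Chen and Cao [2] treated the logistic activation, and Costarelli and Spigler [3] developed a moment method for symmetric sigmoids.

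Anastassiou and Karateke [4] considered a deformed half-hyperbolic tangent, whose density is in general not even. Their principal result is the trigonometric estimate [4] (Theorem 5), on which their Theorems 6–9 are modelled. Theirs is the only earlier proof of it known to us. It imports a partition of unity, a tail estimate and a denominator estimate from [5], and a Taylor formula from [6]. It then bounds the remainder in four cases and splits three different sums into near and far parts.

We shorten this in two ways.

- The reciprocal of the density is a constant plus a positive multiple of a hyperbolic cosine, so it is convex. This gives the denominator estimate without differentiating the density or studying its monotonicity. The same formula shows the exponential decay.
- We bound the whole error by a nondecreasing function of the distance before summing, and we work with normalized weights. A single inequality then replaces the cases and the three sums, and the partition of unity is not needed.

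The other ingredients are known. A closed form of the logistic density appears in [2], and an exponential bound for deformed densities is derived from the mean value theorem in [7]. Bounding the denominator by one of its terms is standard (see [3,8]), as is the distinction between near and far nodes used in [4]. Our remainder formula is classical variation of constants, which also underlies the Taylor formulae of [6] and of Ali and Páles [9]. No result of these papers is assumed below.

Sections 2 and 3 treat the activation function and its density. Section 4 contains the operator estimate. Section 5 opens with the main theorem, Theorem 1, and its proof. The rest of that section discusses rates and the companion theorems and is not needed for Theorem 1. Section 6 concludes.

## 2. Activation Function: $\widehat h_\alpha$ as a Shifted Hyperbolic Tangent

Fix $\alpha,\gamma>0$. The activation function is

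$$\widehat h_\alpha(u):=\frac{1-\alpha e^{-\gamma u}}{1+\alpha e^{-\gamma u}}=\tanh\frac{\gamma u-\ln\alpha}{2},\qquad u\in\mathbb R.$$

All that we need about it is the identity

$$\tanh v-\tanh w=\frac{\sinh(v-w)}{\cosh v\cosh w}=\frac{2\sinh(v-w)}{\cosh(v-w)+\cosh(v+w)}.\tag{1}$$

## 3. Closed Form of Density Function $A_\alpha$

By (1), the density is

$$A_\alpha(u):=\frac{\widehat h_\alpha(u+1)-\widehat h_\alpha(u-1)}{4}=\frac{\sinh\gamma}{2\bigl(\cosh\gamma+\cosh(\gamma u-\ln\alpha)\bigr)}.\tag{2}$$

In particular, $0<A_\alpha<\frac12$ and $A_{1/\alpha}(u)=A_\alpha(-u)$.

Choose any numbers $\gamma_\alpha,\gamma_{1/\alpha}\ge1$, and put

$$m:=\max\Bigl\{\alpha,\frac1\alpha\Bigr\},\qquad C:=2me^{2\gamma},\qquad \nabla(\alpha):=\max\Bigl\{\frac1{A_\alpha(\gamma_\alpha)},\frac1{A_{1/\alpha}(\gamma_{1/\alpha})}\Bigr\}>2.$$

Here $C$ and $\nabla(\alpha)$ are the constants of [4]. The choice of $\gamma_\alpha,\gamma_{1/\alpha}$ is more restricted there, so every choice allowed in [4] is covered.

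**Proposition 1.** *We have*

$$\frac1{A_\alpha(u)}\le\nabla(\alpha)\quad(|u|\le1),\qquad A_\alpha(u)\le m\,e^{-\gamma|u|}\sinh\gamma\quad(u\in\mathbb R).$$

**Proof.** By (2), $1/A_\alpha$ is convex. Its maximum on $[-\gamma_{1/\alpha},\gamma_\alpha]\supseteq[-1,1]$ is therefore attained at an endpoint, and equals $\nabla(\alpha)$. The second bound follows from (2) and $2\cosh(\gamma u-\ln\alpha)\ge e^{\gamma|u|}/m$. □

## 4. Estimation of $\mathbb C$-Valued Linear NN Operators

From now on, $a<b$, $\ell:=b-a$, $x\in[a,b]$ and $0<\lambda<1$. We take $n\in\mathbb N$ with $\lceil na\rceil\le\lfloor nb\rfloor$, which is needed to define the operators. The further assumptions $n^{1-\lambda}>2$ and $\alpha\ne1$ of [4] are not required.

**Definition 1** ([4])**.** *For $f:[a,b]\to\mathbb C$, let*

$$\Theta_n(f,x):=\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor}w_k\,f\Bigl(\frac kn\Bigr),\qquad w_k:=\frac{A_\alpha(nx-k)}{\sum_{j=\lceil na\rceil}^{\lfloor nb\rfloor}A_\alpha(nx-j)}.$$

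The weights are positive and have sum $1$. For $g\in C([a,b],\mathbb C)$ and $r\ge0$, write

$$\omega_1(g,r):=\sup\{|g(y)-g(z)|:\ y,z\in[a,b],\ |y-z|\le r\},$$

and abbreviate

$$\varepsilon_n:=Ce^{-\gamma n^{1-\lambda}},\qquad E_n(g):=\frac{\omega_1(g,n^{-\lambda})}{2n^{2\lambda}}+\|g\|_\infty\,\ell^2\varepsilon_n .$$

**Proposition 2.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $v:[a,b]\to\mathbb C$ satisfy $|v(y)|\le\varphi(|y-x|)$ for all $y\in[a,b]$. Then*

$$|\Theta_n(v,x)|\le\nabla(\alpha)\bigl[\varphi(n^{-\lambda})+\varphi(\ell)\,\varepsilon_n\bigr].\tag{3}$$

**Proof.** The interval $[na,nb]$ contains $nx$ and an integer, so it contains an integer within distance $1$ of $nx$. By Proposition 1, the denominator of $w_k$ is thus at least $1/\nabla(\alpha)$. Summing the exponential bound on each side of $nx$ gives, for every $\delta\ge0$,

$$\sum_{|k/n-x|>\delta}w_k\le\nabla(\alpha)\,\frac{2m\sinh\gamma}{1-e^{-\gamma}}\,e^{-\gamma n\delta}\le\nabla(\alpha)\,Ce^{-\gamma n\delta},\tag{4}$$

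because the fraction equals $m(1+e^\gamma)$.

Take $\delta=n^{-\lambda}$. At the nodes counted in (4) we have $|v|\le\varphi(\ell)$. At the others, whose total weight is at most $1\le\nabla(\alpha)$, we have $|v|\le\varphi(\delta)$. This proves (3). □

## 5. Approximation Results

We begin with the main theorem, [4] (Theorem 5).

**Theorem 1.** *Let $f\in C^2([a,b],\mathbb C)$, $0<\lambda<1$, $x\in[a,b]$, and $n\in\mathbb N$ with $\lceil na\rceil\le\lfloor nb\rfloor$. Then:*

*(i)*
$$|\Theta_n(f,x)-f(x)|\le\nabla(\alpha)\Bigl[|f'(x)|\bigl(n^{-\lambda}+\ell\varepsilon_n\bigr)+\frac{|f''(x)|}2\bigl(n^{-2\lambda}+\ell^2\varepsilon_n\bigr)+E_n(f''+f)\Bigr].$$

*(ii) If $f'(x)=f''(x)=0$, then*
$$|\Theta_n(f,x)-f(x)|\le\nabla(\alpha)E_n(f''+f).$$

*(iii)*
$$\|\Theta_nf-f\|_\infty\le\nabla(\alpha)\|f'\|_\infty\bigl(n^{-\lambda}+\ell\varepsilon_n\bigr).$$
*In particular, $\Theta_nf\to f$ pointwise and uniformly.*

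*(iv)*
$$\Bigl|\Theta_n(f,x)-f(x)-f'(x)\Theta_n(\sin(\cdot-x),x)-2f''(x)\Theta_n\Bigl(\sin^2\frac{\cdot-x}2,x\Bigr)\Bigr|\le\nabla(\alpha)E_n(f''+f).$$

**Proof.** Put $g:=f''+f$ and

$$R(y):=f(y)-f(x)-f'(x)\sin(y-x)-f''(x)\bigl(1-\cos(y-x)\bigr).$$

Then $R(x)=R'(x)=0$ and $R''+R=g-g(x)$. The function $t\mapsto R(t)\cos(y-t)+R'(t)\sin(y-t)$ therefore vanishes at $x$, equals $R(y)$ at $y$, and has derivative $(g(t)-g(x))\sin(y-t)$. Since $|\sin t|\le|t|$,

$$|R(y)|=\Bigl|\int_x^y\bigl(g(t)-g(x)\bigr)\sin(y-t)\,dt\Bigr|\le\psi(|y-x|),\qquad\psi(r):=\frac{r^2}2\,\omega_1(g,r).\tag{5}$$

The function $\psi$ is nondecreasing. As $\omega_1(g,\ell)\le2\|g\|_\infty$, it satisfies $\psi(n^{-\lambda})+\psi(\ell)\varepsilon_n\le E_n(g)$.

Now apply Proposition 2 with the following choices, recalling that $1-\cos t=2\sin^2(t/2)\le t^2/2$.

| Part | $v$ | $\varphi(r)$ |
|---|---|---|
| (iv) | $R$ | $\psi(r)$ |
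| (i) | $f-f(x)$ | $\lvert f'(x)\rvert\,r+\frac12\lvert f''(x)\rvert\,r^2+\psi(r)$ |
| (iii) | $f-f(x)$ | $\lVert f'\rVert_\infty\,r$ |

Part (ii) is a special case of (i). □

**Remark 1.** Parts (i), (ii) and (iv) are exactly inequalities (1), (2) and (4) of [4] (Theorem 5). Part (iii) is stronger than inequality (3) there, whose right-hand side has the additional nonnegative summand

$$\nabla(\alpha)\Bigl[\frac{\|f''\|_\infty}{2}\bigl(n^{-2\lambda}+\ell^2\varepsilon_n\bigr)+\frac{\omega_1(f''+f,n^{-\lambda})}{2n^{2\lambda}}+\|f''+f\|_\infty\,\ell^{\,j}\varepsilon_n\Bigr].$$

The exponent is $j=1$ in the statement in [4] and $j=2$ in its proof. Part (iii) implies both versions.

**Remark 2.** In [4], parts (ii) and (iv) are accompanied by a comment that the speed of convergence is $n^{-3\lambda}$. If $g=f''+f$ is Lipschitz, this is immediate, since then $E_n(g)=O(n^{-3\lambda})$. For the whole class $C^2$, it holds if and only if $\lambda\le\frac23$.

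To see this, we pass to moments, in the spirit of [3]. Multiplying (4) by $j\delta^{j-1}$ and integrating over $\delta>0$ gives

$$\sum_kw_k\Bigl|\frac kn-x\Bigr|^j\le\frac{\nabla(\alpha)\,C\,j!}{(\gamma n)^j},\qquad j\in\mathbb N.$$

With (5) and $\omega_1(g,r)\le(1+nr)\,\omega_1(g,1/n)$, this yields

$$|\Theta_n(R,x)|\le\nabla(\alpha)\,C\Bigl(\frac1{\gamma^2}+\frac3{\gamma^3}\Bigr)\frac{\omega_1(g,1/n)}{n^2}=o(n^{-2}),$$

which settles $\lambda\le\frac23$.

If $\lambda>\frac23$, take $[a,b]=[0,1]$, $x=0$ and $f(y)=y^\beta$ with $2<\beta<3\lambda$. Then $f\in C^2$, $f(0)=f'(0)=f''(0)=0$, and

$$\Theta_n(f,0)\ge\frac{A_\alpha(-1)}{\sum_{k\ge0}A_\alpha(-k)}\,n^{-\beta}.$$

The series converges by Proposition 1, so the error is not $O(n^{-3\lambda})$.

For the companion theorems, only the kernel $\sin$ in (5) has to change. Let $D$ denote differentiation.

**Proposition 3.** *Let $L$ be a monic linear differential operator of order $d\ge2$ with constant coefficients. Let $K$ satisfy*

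$$LK=0,\qquad K(0)=\dots=K^{(d-2)}(0)=0,\qquad K^{(d-1)}(0)=1,$$

*and suppose that $|K(t)|\le B|t|$ for $|t|\le\ell$. Let $f\in C^d([a,b],\mathbb C)$. If $P\in C^d(\mathbb R,\mathbb C)$ is such that $LP$ is constant and $P^{(j)}(0)=f^{(j)}(x)$ for $0\le j\le d$, then*

$$\bigl|\Theta_n\bigl(f-P(\cdot-x),x\bigr)\bigr|\le B\,\nabla(\alpha)\,E_n(Lf).\tag{6}$$

**Proof.** Put $g:=Lf$ and $R:=f-P(\cdot-x)$. The derivatives of $R$ of orders $0,\dots,d$ vanish at $x$, and $LR-g$ is constant. Hence $LR=g-g(x)$. It follows that

$$R(y)=\int_x^y\bigl(g(t)-g(x)\bigr)K(y-t)\,dt,$$

because differentiation shows that the integral solves the same linear initial value problem. Thus $|R(y)|\le B\psi(|y-x|)$, with $\psi$ formed from $g$ as in (5), and Proposition 2 applies. □

The hyperbolic case is [4] (Theorem 6).

**Theorem 2.** *Under the hypotheses of Theorem 1, its conclusions remain valid when $\sin$ is replaced by $\sinh$, $f''+f$ by $f''-f$, and $\nabla(\alpha)$ by $\nabla(\alpha)\cosh\ell$.*

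**Proof.** For (iv), apply Proposition 3 with $L=D^2-1$, $K=\sinh$, $B=\cosh\ell$ and

$$P(t)=f(x)+f'(x)\sinh t+f''(x)(\cosh t-1).$$

For $|t|\le\ell$ we have $|\sinh t|\le B|t|$ and, by integration, $2\sinh^2(t/2)=\cosh t-1\le Bt^2/2$. So (i) and (ii) follow as in Theorem 1, with $g=f''-f$ and with $\varphi$ multiplied by $B$. Part (iii) follows from Theorem 1(iii). □

The hybrid case is [4] (Theorem 7).

**Theorem 3.** *Let $f\in C^4([a,b],\mathbb C)$. Then (6) holds with $L=D^4-1$, $B=\frac12(\cosh\ell+1)$ and*

$$\begin{aligned}P(t)={}&f(x)+f'(x)\frac{\sinh t+\sin t}2+f''(x)\frac{\cosh t-\cos t}2\\&+f'''(x)\frac{\sinh t-\sin t}2+f^{(4)}(x)\Bigl(\sinh^2\frac t2-\sin^2\frac t2\Bigr).\end{aligned}$$

*If $f^{(j)}(x)=0$ for $1\le j\le4$, the same bound holds for $|\Theta_n(f,x)-f(x)|$.*

**Proof.** The function multiplying $f^{(j)}(x)$ equals $t^j/j!+O(t^5)$, and $L$ maps it to a constant. Apply Proposition 3 with $K=\frac12(\sinh-\sin)$. Under the last hypothesis, $P\equiv f(x)$. □

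We treat the general trigonometric and hyperbolic cases together. They are corrected forms of [4] (Theorems 8 and 9), where $p,q$ are written $\widetilde\xi,\overline\xi$.

**Theorem 4.** *Let $f\in C^4([a,b],\mathbb C)$ and $p,q\in\mathbb R$. Put $\Delta:=q^2-p^2$ and assume $pq\Delta\neq0$. Let $(s,c,\eta,M)$ be either*

$$(\sin,\ \cos,\ -1,\ 1)\qquad\text{or}\qquad\bigl(\sinh,\ \cosh,\ 1,\ \cosh(\ell\max\{|p|,|q|\})\bigr),$$

*and define*

$$U_1(t)=\frac{q^3s(pt)-p^3s(qt)}{pq\Delta},\qquad U_2(t)=\eta\,\frac{c(qt)-c(pt)}{\Delta},$$

$$U_3(t)=\eta\,\frac{p\,s(qt)-q\,s(pt)}{pq\Delta},\qquad U_4(t)=2\eta\,\frac{p^2s^2(qt/2)-q^2s^2(pt/2)}{p^2q^2\Delta}.$$

*Then (6) holds with $L=D^4-\eta(p^2+q^2)D^2+p^2q^2$, $B=2M/|\Delta|$ and*

$$P=f(x)+f'(x)U_1+f''(x)U_2+f'''(x)U_3+\bigl(f^{(4)}(x)-\eta(p^2+q^2)f''(x)\bigr)U_4.$$

*If $f^{(j)}(x)=0$ for $1\le j\le4$, the same bound holds for $|\Theta_n(f,x)-f(x)|$.*

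**Proof.** The operator $L=(D^2-\eta p^2)(D^2-\eta q^2)$ maps each $U_j$ to a constant. Up to $O(t^5)$, the functions $U_1,\dots,U_4$ equal

$$t,\qquad\frac{t^2}2+\eta(p^2+q^2)\frac{t^4}{24},\qquad\frac{t^3}6,\qquad\frac{t^4}{24}.$$

Hence $P$ has the required derivatives at $0$, and $K=U_3$. For $|t|\le\ell$, both $|s(pt)/p|$ and $|s(qt)/q|$ are at most $M|t|$, so $|K(t)|\le B|t|$. Apply Proposition 3. Under the last hypothesis, $P\equiv f(x)$. □

**Remark 3.** Theorem 4 differs from the printed statements in two places, and in both the printed version is false. In the following examples $[a,b]=[0,1]$, $x=0$, $p=1$, and $n$ is arbitrary but fixed.

(a) In [4] (Theorem 8(1)), the numerator $2f^{(4)}(x)+(p^2+q^2)f''(x)$ should read $2\bigl(f^{(4)}(x)+(p^2+q^2)f''(x)\bigr)$. Take $q=2$ and $f=\cos$. Then $Lf=0$, so the right-hand side vanishes. But $U_4(t)=\frac23\sin^4(t/2)$, and the printed left-hand side equals $\frac52\Theta_n(U_4,0)>0$. Part (2) of that theorem is unaffected.

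(b) In [4] (Theorem 9), the factor $\cosh\ell$ stands in place of $M$. Theorem 4 proves that version when $\max\{|p|,|q|\}\le1$, but it fails for general parameters. For $q>1$, let

$$f(y)=\frac{q^{-3}(\sinh qy-qy)-(\sinh y-y)}{q^2-1}.$$

Its power series has nonnegative coefficients and begins with $y^5/120$, and $Lf(y)=y$. In both parts of that theorem, the left-hand side is $\Theta_n(f,0)\ge w_nf(1)$. This tends to infinity as $q\to\infty$, while the printed right-hand side tends to zero.

## 6. Conclusions

The main theorem of [4] follows from the closed form (2), the averaging inequality (3) and the remainder bound (5). The activation function enters only through Proposition 1, and the type of expansion only through the kernel $K$ and the approximant $P$. This separation gives the trigonometric, hyperbolic and hybrid estimates by one argument with no loss in the constants, and it supplies correct forms of the two-parameter estimates.

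## References

1. Anastassiou, G.A. Rate of convergence of some neural network operators to the unit-univariate case. *J. Math. Anal. Appl.* **1997**, *212*, 237–262.
2. Chen, Z.; Cao, F. The approximation operators with sigmoidal functions. *Comput. Math. Appl.* **2009**, *58*, 758–765.
3. Costarelli, D.; Spigler, R. Approximation results for neural network operators activated by sigmoidal functions. *Neural Netw.* **2013**, *44*, 101–106.
4. Anastassiou, G.A.; Karateke, S. Parametrized half-hyperbolic tangent function-activated complex-valued neural network approximation. *Symmetry* **2024**, *16*, 1568.
5. Anastassiou, G.A. Banach space valued ordinary and fractional neural network approximation based on $q$-deformed and $\beta$-parametrized half hyperbolic tangent. In *Parametrized, Deformed and General Neural Networks*; Studies in Computational Intelligence, Volume 1116; Springer: Cham, Switzerland, 2023.
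6. Anastassiou, G.A. Opial and Ostrowski type inequalities based on trigonometric and hyperbolic type Taylor formulae. *Malaya J. Mat.* **2023**, *11*, 1–26.
7. Arif, A.; Yurdakadim, T. Approximation results on neural network operators of convolution type. *arXiv* **2025**, arXiv:2503.22301.
8. Acu, A.-M.; Raşa, I. Neural network operators, shape properties, iteration and associated Markov chains. *arXiv* **2026**, arXiv:2611.36527.
9. Ali, A.H.; Páles, Z. Taylor-type expansions in terms of exponential polynomials. *Math. Inequal. Appl.* **2022**, *25*, 1123–1141.
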